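# Sharp dimension thresholds for testing many extreme value indices under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhou test hypotheses on $p$ extreme value indices through the largest standardized Hill estimator. When each estimator uses $k$ upper order statistics, they obtain a Gumbel limit for $\log p=o(k^{1/5})$, assuming negligible bias and a sparse covariance matrix. For continuous margins with negligible bias, and under a weaker sparsity condition, we show that the exact range for their statistic is $\log p=o(k^{1/3})$. The largest marginal likelihood ratio statistic has the same limit for $\log p=o(k^{1/2})$. If the average pairwise tail dependence is also polynomially small in $p$, the range becomes $\log p=o(k)$. At each of the three boundaries the limit fails, and we compute the law that replaces it in an explicit model. When $\log p$ is of order $k$, no test can uniformly detect a small fixed change in one index. The likelihood ratio test extends to an unknown common index.

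## 1 Introduction

Many models for multivariate heavy tails give all margins the same extreme value index, and this restriction should be checked against the data. In fixed dimension one can use a Wald statistic (Kinsvater et al., 2016; Daouia et al., 2024). In high dimensions the difficulty is that only a small number $k$ of observations in each margin is informative. It is therefore important to know how many margins a given $k$ can support.

Let $\boldsymbol X_i=(X_i^{(1)},\dots,X_i^{(p)})$, $i=1,\dots,n$, be independent copies of a vector $\boldsymbol X$ whose distribution may depend on $n$. Its marginal distribution functions $F_j$ are continuous, and $1-F_j$ is regularly varying with index $-1/\gamma_j<0$. The hypotheses of interest are

$$H_0:\ \gamma_j=\gamma_j^0\ \text{ for all }j,\qquad\qquad H_0^*:\ \gamma_1=\dots=\gamma_p,$$

where the $\gamma_j^0$ are given.

The closest earlier work is Chen and Zhou (2024). Their Theorem 1 gives a Gumbel limit for the largest standardized Hill estimator when $\log p=o(k^{1/5})$. We know of no later extension of this range. We prove the following limits under the bias Condition (A) of Section 2. The table takes a common $k$ for simplicity.

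| Statistic | Dependence assumption | Range of the Gumbel limit |
|---|---|---|
| Standardized Hill | Sparse covariance, Condition (B) | $\log p=o(k^{1/3})$ |
| Likelihood ratio | Condition (B) | $\log p=o(k^{1/2})$ |
| Likelihood ratio | Condition (B) and small average tail dependence | $\log p=o(k)$ |

In no row can $o$ be replaced by $O$. Condition (B) is weaker than the sparsity condition of Chen and Zhou, and we do not need their restriction $\log k=O(\log p)$.

Several ingredients are known in other settings. For one margin, Cheng and de Haan (2001) study gamma approximations to the Hill estimator, Lu and Peng (2002) construct likelihood based intervals, and Gösgens et al. (2026) derive logarithmic large and moderate deviations. For sample means and correlations, skewness is known to produce a threshold at exponent $1/3$ (Fan et al., 2007; Shao and Zhou, 2014).

Gaussian approximation over rectangles for bounded independent summands is now known for $\log p=o(n^{1/3})$ and any covariance matrix (Chernozhukov et al., 2026). This does not yield our results. Applications of such theorems to tail statistics first linearize uniformly over the coordinates (Chen and Zhou, 2024; Bücher et al., 2026), and the linearization of Chen and Zhou already uses $\log p=o(k^{1/5})$. Our proofs avoid that step.

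Section 2 treats $H_0$ and Section 3 treats $H_0^*$. The proofs are in the Supplementary Material below. All limits are taken as $n\to\infty$, and $p=p(n)\to\infty$. We write

$$L=\log p,\qquad I(x)=x-1-\log x,\qquad \Lambda(x)=\pi^{-1/2}e^{-x/2},$$

and $\Gamma_k$ denotes a sum of $k$ independent standard exponential variables.

## 2 Test for $H_0$

Choose integers $k_1,\dots,k_p$ whose minimum and maximum satisfy $k_{\min}\to\infty$ and $k_{\max}/n\to0$. With $X^{(j)}_{1,n}\le\dots\le X^{(j)}_{n,n}$ the order statistics of margin $j$, the estimator of Hill (1975) is

$$\widehat\gamma_j=\frac1{k_j}\sum_{i=1}^{k_j}\log\frac{X^{(j)}_{n-i+1,n}}{X^{(j)}_{n-k_j,n}}.$$

We study

$$T=\max_{j\le p}\sqrt{k_j}\,\Big|\frac{\widehat\gamma_j}{\gamma_j^0}-1\Big|,\qquad R=\max_{j\le p}\,2k_j\,I\Big(\frac{\widehat\gamma_j}{\gamma_j^0}\Big).$$

The first is the statistic of Chen and Zhou. The second is the largest of the marginal likelihood ratio statistics in the Pareto model.

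Put $U_j(t)=F_j^{\leftarrow}(1-1/t)$. The bias is controlled as follows.

**(A)** We have $U_j(n/(2k_j))>0$ for all $j$, and $\max_j\sqrt{k_jL}\,b_j\to0$, where

$$b_j=\sup_{s,t\ge n/(2k_j)}\Big|\frac1{\gamma_j}\log\frac{U_j(s)}{U_j(t)}-\log\frac st\Big|.$$

Chen and Zhou impose a uniform second order condition with auxiliary functions $A_j$ and indices $\rho_j$. With $1/\gamma_j$ and $|\rho_j|$ bounded, which we read as part of that uniformity, it gives $b_j=O(|A_j(n/k_j)|)$. Their bias condition then implies (A).

### 2.1 Test under weak dependence

Following Chen and Zhou, let $(\sigma_{ij})$ be the covariance matrix of

$$Y^{(j)}=\sqrt{\frac n{k_j}}\Big(\frac1{\gamma_j}\log\frac{X^{(j)}}{U_j(n/k_j)}-1\Big)\mathbf 1\{X^{(j)}>U_j(n/k_j)\},\qquad j\le p.$$

**(B)** There are constants $c\in(0,1)$ and $q\ge1$ such that, for large $n$,

$$\max_{i\ne j}|\sigma_{ij}|\le c,\qquad \max_i\sum_j|\sigma_{ij}|^q\le p^{o(1)}.$$

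Their condition is the special case of $q=2$ and bounded row sums.

For the largest dimensions we also use

$$\tau_{ij}=\frac n{\sqrt{k_ik_j}}\sup_{x,y}\big|\operatorname{Cov}(\mathbf 1\{X^{(i)}>x\},\mathbf 1\{X^{(j)}>y\})\big|,\qquad \bar\tau=\frac1{p^2}\sum_{i,j}\tau_{ij},$$

where the supremum is over $x\ge U_i(n/(2k_i))$ and $y\ge U_j(n/(2k_j))$. For a fixed pair with a tail dependence function and $k_i=k_j$, the limit of $\tau_{ij}$ is twice the tail dependence coefficient.

**(C)** At least one of the following holds.

- **(C1)** $L=o(k_{\min}^{1/2})$.
- **(C2)** $L=o(k_{\min})$, $\log k_{\max}=o(k_{\min}^{1/2})$, and $\bar\tau=O(p^{-\nu})$ for some $\nu>0$.

The restriction on $k_{\max}$ is automatic when the $k_j$ are of the same order.

**Remark 1.** Consider a Gaussian copula with correlations $|r_{ij}|\le\min(c,C|i-j|^{-a})$ for $i\neq j$, where $c<1$. The inequality of Gebelein (1941) gives $|\sigma_{ij}|\le(1+o(1))|r_{ij}|$ and $\tau_{ij}\le2|r_{ij}|$ under (A). Thus (B) and the bound on $\bar\tau$ hold for every $a>0$. If $k_j=k$ and $b_j=O(k/n)$, then the choice $k\sim n^{1/2}$ permits $L=o(n^{1/2})$. At this bias level the growth conditions of Chen and Zhou permit at best $L=o(n^{1/8})$.

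**Theorem 1.** *Assume (A), (B) and (C). Under $H_0$, for every $x\in\mathbb R$,*

$$\Pr(R-2L+\log L\le x)\to e^{-\Lambda(x)}.$$

The same argument determines the null distribution of $T$ throughout this range.

**Theorem 2.** *Assume (A), (B) and (C). Under $H_0$,*

$$\sup_{x\ge0}\Big|\Pr(T\le x)-\prod_{j=1}^p\Pr\big(|\Gamma_{k_j}-k_j|\le x\sqrt{k_j}\big)\Big|\to0.\tag{1}$$

*If $L^3/k_{\min}\to0$, which implies (C1), then $\Pr(T^2-2L+\log L\le x)\to e^{-\Lambda(x)}$. If all $k_j=k$ and $L^3/k\to\kappa\in[0,\infty]$, then*

$$\Pr(T^2-2L+\log L\le x)\to\exp\big\{-\Lambda(x)\cosh(\sqrt{8\kappa}/3)\big\},\tag{2}$$

*where the limit is zero for $\kappa=\infty$.*

Under these assumptions and with a common $k$, the Gumbel test based on $T$ therefore has the correct limiting size if and only if $L^3=o(k)$. As an illustration, inserting $k=90$ and $p=150$ in (2) gives size $0.083$ at nominal level $0.05$. Chen and Zhou report $0.079$ and $0.0845$ for their two weakly dependent designs with these values.

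Both ranges in Theorem 1 are also sharp.

**Theorem 3.** *Let all margins be standard Pareto, with $\gamma_j^0=1$ and $k_j=k$, and let $0<\kappa<\infty$.*

*(a) If $L/\sqrt k\to\kappa$, there are joint distributions for which $(\sigma_{ij})$ is the identity matrix and*

$$\Pr(R-2L+\log L\le x)\to\mathbb E\,e^{-\Lambda(x)\Xi}>e^{-\Lambda(x)}.$$

*Here $\Xi=e^{-\kappa V_+}\cosh(\sqrt{2\kappa V_+}\,V')$, where $V,V'$ are independent standard normal variables and $V_+=\max(V,0)$.*

*(b) If $L/k\to\kappa$ and the margins are independent, the same probability converges to $e^{-c_\kappa\Lambda(x)}$ for a constant $c_\kappa>1$.*

We briefly describe the proof of Theorem 1. Each marginal rejection event is replaced by a simpler event, up to a symmetric difference of probability $o(1/p)$. This demands much less than a uniform linearization. Under (C1), the new events concern sums, and the tilting method of Cramér (1938) applies. For larger $p$ we keep the nonlinear estimator but round the data to a grid. Most fixed-size groups of rounded margins are nearly independent, and an exponential weight transfers this property to their joint rare events. Both cases end with inclusion–exclusion and a graph count, in the manner of Cai et al. (2014).

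Theorem 1 gives a test of asymptotic size $\alpha\in(0,1)$. It rejects $H_0$ when

$$R\ge r_\alpha:=2L-\log L-\log\pi-2\log\log\frac1{1-\alpha}.$$

### 2.2 Test under general dependence

With no restriction on dependence, the size still obeys an upper bound.

**Proposition 1.** *Assume (A) and $L=o(k_{\min})$. Under $H_0$, $\limsup\Pr(R\ge r_\alpha)\le-\log(1-\alpha)$.*

For $\alpha=0.05$ the bound is $0.0513$. The test may be conservative under strong dependence. The bootstrap test of Chen and Zhou has exact limiting size in that setting, under conditions that include $L^7=o(k_{\min})$. We do not extend that exactness result.

### 2.3 Power analysis

Write $\delta_j=\gamma_j/\gamma_j^0-1$.

**Theorem 4.** *(a) Assume (A) and $L=o(k_{\min})$. If $\max_j\sqrt{k_j}|\delta_j|\ge\sqrt{\lambda L}$ for a constant $\lambda>2$, then $\Pr(R\ge r_\alpha)\to1$.*

*(b) Let $k_j=k$, $\gamma_j^0=1$ and $\delta=\frac12\min(1,\sqrt{L/k})$. There are a null distribution and $p$ alternatives, all with independent margins and $b_j=0$, with the following properties. Each alternative has one index equal to $1+\delta$. For every test, the average power over the alternatives exceeds the size by at most $p^{-1/6}$.*

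Part (a) keeps the detection threshold of Chen and Zhou in the larger range. Part (b) shows that its order is optimal. It also shows that $L=o(k)$ is necessary for any test to detect every fixed change in a single index, uniformly over such models.

## 3 Test for equal extreme value indices hypothesis $H_0^*$

Let $\overline\gamma=p^{-1}\sum_j\widehat\gamma_j$ and $R_*=\max_j2k_jI(\widehat\gamma_j/\overline\gamma)$. As in Chen and Zhou, the $k_j$ must now be comparable.

**(D)** $k_{\max}=O(k_{\min})$.

**Theorem 5.** *Assume (A), (B), (C) and (D). Under $H_0^*$, for every $x\in\mathbb R$,*

$$\Pr(R_*-2L+\log L\le x)\to e^{-\Lambda(x)}.$$

*Theorem 2 also holds with $\overline\gamma$ in place of $\gamma_j^0$.*

The reason is that the common index is estimated accurately enough.

**Proposition 2.** *Under the assumptions of Theorem 5, with common index $\gamma$, we have $\overline\gamma/\gamma-1=o_P\{(k_{\min}L)^{-1/2}\}$.*

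# Supplementary Material

Order symbols are uniform over margins and over sets of margins of a fixed size $t$. Constants may depend on $t$.

## A Proofs of Theorems 1 and 2

Put $E_i^{(j)}=-\log\{1-F_j(X_i^{(j)})\}$. These variables are standard exponential, and $X_i^{(j)}=U_j(\exp E_i^{(j)})$ almost surely. Let $E^{(j)}_{(1)}\ge\dots\ge E^{(j)}_{(n)}$ be their order statistics. Define

$$u_j=\log\frac n{k_j},\qquad v_j=u_j-\log2,\qquad N_j=\sum_i\mathbf 1\{E_i^{(j)}>u_j\},$$

$$H_j=\sum_{r\le k_j}\big(E^{(j)}_{(r)}-E^{(j)}_{(k_j+1)}\big),\qquad Z_j=\frac{H_j-k_j}{\sqrt{k_j}},\qquad \widehat Z_j=\sqrt{k_j}\Big(\frac{\widehat\gamma_j}{\gamma_j}-1\Big).$$

By Rényi (1953), within one margin the spacings $\eta_r=r(E_{(r)}-E_{(r+1)})$, $r\le n$, with $E_{(n+1)}=0$, are independent standard exponential variables. Hence $H_j=\sum_{r\le k_j}\eta_r$ has the law of $\Gamma_{k_j}$.

Chernoff's binomial bound gives $\Pr(E^{(j)}_{(k_j+1)}\le v_j)\le e^{-k_j/4}$. Outside this event, $\widehat\gamma_j$ is well defined and $|\widehat Z_j-Z_j|\le\sqrt{k_j}\,b_j$. Thus (A) and $L=o(k_{\min})$ imply

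$$\max_j|\widehat Z_j-Z_j|=o_P(L^{-1/2}).\tag{S1}$$

Consider thresholds $x_j^\pm\sim\sqrt{2L}$, and put $B_j=\{Z_j\notin[-x_j^-,x_j^+]\}$ and $\pi_j=\Pr(B_j)$. Suppose that $\sum_j\pi_j\to\lambda\in(0,\infty)$. The theorems reduce to two lemmas about these events.

**Lemma 1.** *Under (A), (B) and (C1), $\Pr(\bigcup_jB_j)\to1-e^{-\lambda}$.*

**Lemma 2.** *The same conclusion holds under (A), (B), (C2) and $\log k_{\max}=o(L)$.*

*Proof of Theorems 1 and 2.* Under (C2), every subsequence has a further subsequence on which $L/\sqrt{k_{\min}}$ either tends to zero or is bounded away from zero. Lemma 1 applies in the first case and Lemma 2 in the second. Their conclusion therefore holds under (C).

By (S3) below, moving the thresholds by $o(L^{-1/2})$ does not change $\lambda$. Hence, for any variables $\widehat Z_j$ satisfying (S1),

$$\Pr(-x_j^-\le\widehat Z_j\le x_j^+\text{ for all }j)\to e^{-\lambda}.\tag{S2}$$

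For Theorem 1, let $x_j^\pm>0$ solve $2k_jI(1\pm x_j^\pm/\sqrt{k_j})=2L-\log L+x$. Since $L=o(k_{\min})$, we have $x_j^\pm\sim\sqrt{2L}$. Lemma 3 gives $\pi_j\sim\Lambda(x)/p$, and (S2) is the assertion.

For (1), fix $\lambda>0$ and let $x_n$ solve $\sum_j\Pr(|Z_j|>x_n)=\lambda$. Lemma 3 gives $x_n\sim\sqrt{2L}$. Both distribution functions in (1) then tend to $e^{-\lambda}$ at $x_n$. Since $\lambda$ is arbitrary, monotonicity gives uniform convergence.

Finally take $x_n^2=2L-\log L+x$. Lemma 3 and $I(1+w)=w^2/2-(1+o(1))w^3/3$ give

$$\Pr(\pm Z_j>x_n)\sim\frac{\Lambda(x)}{2p}\exp\Big\{\pm\frac{1+o(1)}3\Big(\frac{8L^3}{k_j}\Big)^{1/2}\Big\}.$$

Substitution in (1) proves the remaining claims. ∎

### A.1 Preliminary lemmas

**Lemma 3.** *If $x\to\infty$ and $1\pm x/\sqrt k$ stays in a compact subset of $(0,\infty)$, then*

$$\Pr\big\{\pm(\Gamma_k-k)>x\sqrt k\big\}\sim\frac1{\sqrt{2\pi}\,x}\exp\{-kI(1\pm x/\sqrt k)\}.$$

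*Proof.* By Stirling's formula, $(\Gamma_k-k)/\sqrt k$ has density

$$f(z)=\frac{c_k\,e^{-kI(1+z/\sqrt k)}}{\sqrt{2\pi}\,(1+z/\sqrt k)},\qquad c_k\to1.$$

Moreover $(\log f)'(z)=-(z+k^{-1/2})/(1+z/\sqrt k)$ and $(\log f)''(z)=-(k-1)/(\sqrt k+z)^2$. Put $s=|(\log f)'(\pm x)|$, which is of order $x$. Concavity gives $f(\pm(x+y))\le f(\pm x)e^{-sy}$ for $y\geq0$. The second derivative is bounded near $\pm x$, so this is an asymptotic equality for $y\le x^{-1/2}$. The tail is therefore asymptotic to $f(\pm x)/s$, as claimed. ∎

For the rest of Section A we assume (A) and $L=o(k_{\min})$. Lemma 3 gives $\pi_j=p^{-1+o(1)}$ and $\Pr(|Z_j|>3\sqrt L)=o(p^{-2})$. For $x\sim\sqrt{2L}$ and bounded $\varepsilon$, it also gives

$$\Pr(\pm Z_j>x+\varepsilon/\sqrt L)=\big(e^{-\sqrt2\varepsilon}+o(1)\big)\Pr(\pm Z_j>x).\tag{S3}$$

Let $y_0^{(j)}=k_j^{-1/2}(E^{(j)}-u_j-1)\mathbf 1\{E^{(j)}>u_j\}$, and let $S_j^0$ be its sum over the sample.

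**Lemma 4.** *Put $\varepsilon_n=(L/k_{\min})^{1/5}$.*

*(a) $\Pr(|S_j^0-Z_j|>\varepsilon_n\sqrt L)=O(p^{-2})$.*

*(b) $\mathbb E|S_j^0-Z_j|=O(k_j^{-1/4})$.*

*(c) Under (C1), for every $\varepsilon>0$,*

$$\sup_{|z|\le3\sqrt L}\Pr\big(|S_j^0-Z_j|>\varepsilon/\sqrt L\ \text{ or }\ N_j>2k_j\ \big|\ Z_j=z\big)\to0.$$

*Proof.* Drop the index $j$. Put $W_r=\sum_{l\le r}(\eta_l-1)$ and

$$\omega(m)=\max\{|W_r-W_k|:\ 0\le r\le n,\ |r-k|\le m+1\}.$$

The function $s\mapsto\sum_i(E_i-s)_+$ is nonincreasing and equals $\sum_{l\le r}\eta_l$ at $s=E_{(r+1)}$. For $N\ge1$ we have $E_{(N+1)}\le u<E_{(N)}$, so

$$W_{N-1}-1\le\sqrt k\,S^0\le W_N.\tag{S4}$$

For $N=0$ we have $S^0=0=W_0$. Since $\sqrt kZ=W_k$, in all cases

$$\sqrt k\,|S^0-Z|\le1+\omega(|N-k|).$$

(a) Take $m=\lfloor\varepsilon_n^2k/72\rfloor$. Chernoff's bound gives $\Pr(|N-k|>m)\le2\exp\{-\varepsilon_n^4k/(3\cdot72^2)\}=o(p^{-2})$. For $|s|\le1/2$ we have $\mathbb Ee^{s(\eta_1-1)}\le e^{s^2}$. Doob's maximal inequality with $s=6\varepsilon_n^{-1}\sqrt{L/k}\to0$ yields

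$$\Pr\{\omega(m)>\varepsilon_n\sqrt{kL}/2\}\le4e^{-3L+(m+1)s^2}\le4p^{-2}.$$

As $\varepsilon_n\sqrt{kL}\to\infty$, this proves (a).

(b) Doob's inequality gives $\mathbb E\omega(m)^2\le8(m+1)$, and $\mathbb E(N-k)^4\le4k^2$. Split according to $l\le|N-k|/\sqrt k<l+1$ and apply the Cauchy–Schwarz and Markov inequalities. This gives

$$\mathbb E\,\omega(|N-k|)\le Ck^{1/4}\Big(1+\sum_{l\ge1}l^{-3/2}\Big).$$

(c) Take $m=\lceil k^{3/4}L^{-1/2}\rceil$, so that $m/\sqrt k\to\infty$ and $mL/k\to0$. Given $Z=z$, the spacings with $r>k$ keep their law. The first $k$ spacings are distributed as $a\eta_1^*,\dots,a\eta_k^*$, where the $\eta_r^*$ are independent standard exponential variables and

$$a=\frac{k+z\sqrt k}{\sum_{r\le k}\eta_r^*}=1+O_P(\sqrt{L/k}).$$

The following statements hold conditionally, uniformly in $|z|\le3\sqrt L$. First,

$$\omega(m)=O_P\big(\sqrt m+m\sqrt{L/k}\big)=o_P\big(\sqrt{k/L}\big).$$

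Next, $E_{(k+1)}=\sum_{r>k}\eta_r/r=u+O_P(k^{-1/2})$. Both $E_{(k+1-m)}-E_{(k+1)}$ and $E_{(k+1)}-E_{(k+1+m)}$ equal $(1+o_P(1))m/k$. Hence $|N-k|\le m$ with probability tending to one, and (c) follows. ∎

**Lemma 5.** *Let $y^{(j)}$ be a function of $E^{(j)}$ with $|y^{(j)}|\le k_j^{-1/2}(E^{(j)}-u_j+2)\mathbf 1\{E^{(j)}>u_j\}$. Put $\zeta=(y^{(j)}-\mathbb Ey^{(j)})_{j\in J}$. For complex vectors $z$ and integers $r\ge2$,*

$$n\mathbb E|z^\top\zeta|^r\le8\,r!\,(2\|z\|_1)^rk_{\min}^{1-r/2}.\tag{S5}$$

*If $\|z\|_1\le\sqrt{k_{\min}}/4$, then*

$$(\mathbb Ee^{z^\top\zeta})^n=\exp\Big\{\frac n2\mathbb E(z^\top\zeta)^2+\frac n6\mathbb E(z^\top\zeta)^3+O\big(\|z\|_1^4/k_{\min}\big)\Big\}.\tag{S6}$$

*Proof.* The excess over $u_j$ is standard exponential, and $\mathbb E(\eta_1+2)^r\le e^2r!$. Hence $n\mathbb E|y^{(j)}|^r\le8\,r!\,k_j^{1-r/2}$, and Minkowski's inequality gives (S5). By (S5), the terms of order four and higher in $n\mathbb Ee^{z^\top\zeta}$ sum to $O(\|z\|_1^4/k_{\min})$. Also $w=\mathbb Ee^{z^\top\zeta}-1=O(\|z\|_1^2/n)=o(1)$, so $n\log(1+w)=nw+O(\|z\|_1^4/n)$. ∎

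One admissible choice is $y^{(j)}=Y^{(j)}/\sqrt n$, because

$$\big|Y^{(j)}/\sqrt n-y_0^{(j)}\big|\le k_j^{-1/2}b_j\mathbf 1\{E^{(j)}>u_j\}.\tag{S7}$$

In particular $\sigma_{jj}=1+O(b_j)$.

The next lemma is a standard inequality of Bessel type. It lets us pass from pairs to larger sets of margins. The principle that near independence of most pairs extends to most tuples appears, for finite alphabets, in Bapst and Coja-Oghlan (2016).

**Lemma 6.** *For square integrable variables $V,V_1,\dots,V_p$,*

$$\Big(\sum_j|\operatorname{Cov}(V,V_j)|\Big)^2\le\operatorname{Var}(V)\sum_{i,j}|\operatorname{Cov}(V_i,V_j)|.$$

*Proof.* Apply the Cauchy–Schwarz inequality to $\operatorname{Cov}(V,\sum_js_jV_j)$, where $s_j$ is the sign of $\operatorname{Cov}(V,V_j)$. ∎

Call a set $J$ of margins *$\varepsilon$-separated* if $|\sigma_{ij}|\le\varepsilon$ for all distinct $i,j\in J$.

**Lemma 7.** *Assume (B). Let variables $S_j$ and events $B_j'$ satisfy the following conditions, and write $B_J'=\bigcap_{j\in J}B_j'$.*

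*(i) $\Pr(B_j\triangle B_j')=o(\pi_j)$.*

*(ii) $B_j'\subset\{|S_j|\ge a_n\}$ for some $a_n\sim\sqrt{2L}$.*

*(iii) For each fixed $t$, uniformly over $|J|\le t$ and real $|\theta_j|\le\sqrt{2L}$,*

$$\log\mathbb E\exp\Big(\sum_{j\in J}\theta_jS_j\Big)=\frac12\sum_{i,j\in J}\theta_i\theta_j\sigma_{ij}+o(L).$$

*Then every $\varepsilon$-separated set of size $t$ satisfies*

$$\Pr(B_J')\le p^{-t+t^2\varepsilon+o(1)}.\tag{S8}$$

*Suppose in addition that, for each $t\ge2$ and all sufficiently small $\varepsilon>0$,*

$$\sum_{|J|=t,\ J\ \varepsilon\text{-separated}}\Big|\Pr(B_J')-\prod_{j\in J}\Pr(B_j')\Big|\to0.\tag{S9}$$

*Then $\Pr(\bigcup_jB_j)\to1-e^{-\lambda}$.*

*Proof.* For (S8), split according to the signs $s_j$ of the $S_j$, and apply Markov's inequality with $\theta_j=s_j\sqrt{2L}$.

Join $i\ne j$ by an edge when $|\sigma_{ij}|>\varepsilon$. By (B), this graph has maximal degree $p^{o(1)}$. Hence at most $p^{d+o(1)}$ sets of size $t$ induce a subgraph with $d$ components.

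Take such a set $J$ with $d<t$. Select the two ends of an edge and give each the weight $w_j=1/(1+c)$. Select one vertex from every other component and give it weight $w_j=1$. The total weight is $g=d+(1-c)/(1+c)$. For any signs, the selected vertices satisfy

$$\sum_{i,j}w_iw_js_is_j\sigma_{ij}\le g+t^2\varepsilon+o(1).$$

Markov's inequality with $\theta_j=s_jw_j\sqrt{2L}$ gives $\Pr(B_J')\le p^{-g+t^2\varepsilon+o(1)}$. If $t^2\varepsilon<(1-c)/(1+c)$, the non-separated sets therefore contribute $o(1)$ to $\sum_{|J|=t}\Pr(B_J')$. They contribute at most $p^{-1+o(1)}$ to $\sum_{|J|=t}\prod_{j\in J}\Pr(B_j')$.

The last sum tends to $\lambda^t/t!$, by (i) and $\max_j\pi_j\to0$. With (S9), we obtain $\sum_{|J|=t}\Pr(B_J')\to\lambda^t/t!$ for every $t$. The Bonferroni inequalities give $\Pr(\bigcup_jB_j')\to1-e^{-\lambda}$, and (i) transfers the limit to the $B_j$. ∎

### A.2 Proof of Lemma 1

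Write $k=k_{\min}$. Put $\zeta^{(j)}=(Y^{(j)}-\mathbb EY^{(j)})/\sqrt n$, with sample copies $\zeta_i^{(j)}$. Let $G_1,\dots,G_p$ be independent standard normal variables, independent of the data. Define

$$S_j=\sum_{i=1}^n\zeta_i^{(j)}+k^{-1/4}G_j,\qquad B_j'=\{S_j\notin[-x_j^-,x_j^+]\}.$$

Condition (ii) of Lemma 7 is immediate, and (iii) follows from Lemma 5. It remains to verify (i) and (S9).

**Step 1: most mixed moments are small.** By (B) and Hölder's inequality,

$$\bar\sigma:=p^{-2}\sum_{i,j}|\sigma_{ij}|\le p^{-1/q+o(1)}.$$

Put $\mu_{abj}=n\mathbb E\zeta^{(a)}\zeta^{(b)}\zeta^{(j)}$. Lemma 6 with $V=\zeta^{(a)}\zeta^{(b)}$, together with (S5), gives $\sum_j|\mu_{abj}|\le Cp\sqrt{\bar\sigma}$ for all $a,b$.

Call $J$ *good* if every $\sigma_{ab}$ and $\mu_{abj}$ whose indices lie in $J$ and are not all equal is at most $L^{-2}$ in absolute value. Singletons are good. In each of these moments some index occurs exactly once. Choosing that index last and using Markov's inequality, we find that the number of sets of size $t$ that are not good is at most

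$$CL^2p^t\sqrt{\bar\sigma}\le p^{t-1/(2q)+o(1)}.\tag{S10}$$

**Step 2: factorization on good sets.** Take a good set $J$ of size $t$ and signs $s_j$. Write $x_j=x_j^{s_j}$, $\zeta=(s_j\zeta^{(j)})_{j\in J}$ and $M(z)=(\mathbb Ee^{z^\top\zeta})^n$.

Let $\Phi$ be the standard normal distribution function. The two-sided Laplace transform of $v\mapsto\Phi(k^{1/4}v)$ is $z^{-1}e^{z^2/(2\sqrt k)}$ for $\operatorname{Re}z>0$. Inversion along $z=x+\mathrm i\xi$ and Fubini's theorem give

$$\Pr(s_jS_j>x_j,\ j\in J)=\frac{M(x)e^{-\|x\|^2}}{(2\pi)^t\prod_jx_j}\int_{\mathbb R^t}\Psi(\xi)\prod_j\frac{x_je^{z_j^2/(2\sqrt k)}}{z_j}\,d\xi,\tag{S11}$$

where $\Psi(\xi)=M(x+\mathrm i\xi)e^{-\mathrm i\xi^\top x}/M(x)$ and $\|\cdot\|$ is the Euclidean norm.

By (S7), $\sigma_{jj}=1+O(b_j)$ and $\mu_{jjj}=k_j^{-1/2}(2+O(b_j))$. Since $J$ is good, $Lb_j\to0$ and $L^2/k\to0$, expansion (S6) gives, for fixed $\xi$,

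$$M(z)e^{-z^\top x}=\exp\Big\{-\frac{\|\xi\|^2}2+\sum_j\Big(-\frac{x_j^2}2+\frac{s_jx_j^3}{3\sqrt{k_j}}\Big)+o(1)\Big\}.\tag{S12}$$

The integrand in (S11) therefore converges pointwise to $e^{-\|\xi\|^2/2}$.

To dominate it, note that the product in the integrand has modulus at most $2e^{-\|\xi\|^2/(2\sqrt k)}$. If $\|\xi\|\le c_0\sqrt k$ for a small constant $c_0$, then (S5) and (S6) give

$$\log|\Psi(\xi)|=-\frac n2\mathbb E(\xi^\top\zeta)^2+O\Big(\sqrt{L/k}\,\|\xi\|^2+\frac{L^2+\|\xi\|^4}k\Big)\le1-\frac{\|\xi\|^2}4.$$

On the remaining region $|\Psi|\le1$, so its contribution is at most

$$2k^{t/4}\int_{\|w\|>c_0k^{1/4}}e^{-\|w\|^2/2}\,dw\to0.$$

Thus the integral in (S11) tends to $(2\pi)^{t/2}$.

Under (C1), the sum over $j$ in (S12) equals $-\sum_jk_jI(1+s_jx_j/\sqrt{k_j})+o(1)$. Comparing with Lemma 3 and summing over the signs, we obtain

$$\Pr(B_J')\sim\prod_{j\in J}\pi_j.\tag{S13}$$

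The argument applies to any sequence of good sets, so (S13) is uniform.

**Step 3: conclusion.** By (S7), on $\{N_j\le2k_j\}$,

$$|S_j-S_j^0|\le3\sqrt{k_j}\,b_j+k^{-1/4}|G_j|.$$

With Lemma 4(c), this shows that $\sqrt L(S_j-Z_j)\to0$ in probability given $Z_j=z$, uniformly in $|z|\le3\sqrt L$. By (S3), for every $\varepsilon>0$,

$$\Pr(B_j\setminus B_j')\le\big(1-e^{-\sqrt2\varepsilon}+o(1)\big)\pi_j.$$

Hence $\Pr(B_j\setminus B_j')=o(\pi_j)$. Since $\Pr(B_j')\sim\pi_j$ by (S13), condition (i) follows.

By (S13), the good sets contribute $o(1)$ to (S9). By (S8) and (S10), the other separated sets contribute at most $p^{t^2\varepsilon-1/(2q)+o(1)}$, which tends to zero for small $\varepsilon$. Lemma 7 completes the proof. ∎

### A.3 Proof of Lemma 2

**Step 1: rounding.** Write $K=k_{\max}$, $h=K^{-2}\log2$ and $m=K^2+\lceil3L/h\rceil$. Both $K$ and $m$ are $p^{o(1)}$. Define

$$D^{(j)}=\min\big\{m,\lceil(E^{(j)}-v_j)_+/h\rceil\big\},\qquad \widetilde E^{(j)}=v_j+hD^{(j)}.$$

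Since $u_j=v_j+K^2h$, we have $\widetilde E^{(j)}>u_j$ exactly when $E^{(j)}>u_j$. On that event,

$$|\widetilde E^{(j)}-E^{(j)}|\le h+(E^{(j)}-u_j-3L)_+.$$

Let $\widetilde Z_j$ and $y^{(j)}$ be $Z_j$ and $y_0^{(j)}$ computed from the rounded data. Then

$$n\mathbb E(y^{(j)}-y_0^{(j)})^2\le2h^2+4p^{-3},\qquad |n\mathbb Ey^{(j)}|\le\sqrt K(h+p^{-3})=o(1).$$

Together with (S7), the first bound gives $n\operatorname{Cov}(y^{(i)},y^{(j)})=\sigma_{ij}+o(1)$.

Put $\zeta^{(j)}=y^{(j)}-\mathbb Ey^{(j)}$ and $S_j=\sum_i\zeta_i^{(j)}$. With $a_n=\min_{j,\pm}x_j^\pm-\varepsilon_n\sqrt L-1$, define

$$B_j'=\{\widetilde Z_j\notin[-x_j^-,x_j^+]\}\cap\{|S_j|\ge a_n\}.$$

This event depends only on $D_1^{(j)},\dots,D_n^{(j)}$. Condition (ii) of Lemma 7 holds by construction, and (iii) follows from Lemma 5.

For (i), consider

$$\Omega_j=\{E^{(j)}_{(k_j+1)}>v_j,\ E^{(j)}_{(1)}\le u_j+3L,\ N_j\le2k_j\}.$$

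We have $\Pr(\Omega_j^c)\le e^{-k_j/4}+Kp^{-3}+e^{-k_j/3}=O(p^{-2})$. Rounding is monotone, and on $\Omega_j$ it raises each observation above $v_j$ by less than $h$. Therefore, on $\Omega_j$ and for large $n$,

$$|\widetilde Z_j-Z_j|\le K^{-3/2},\qquad |S_j-S_j^0|\le1.\tag{S14}$$

It follows that $B_j\triangle B_j'$ is covered by three events: $\Omega_j^c$, the event in Lemma 4(a), and the event that $Z_j$ lies within $K^{-3/2}$ of $x_j^+$ or $-x_j^-$. Each has probability $o(\pi_j)$, the last by (S3). This proves (i).

**Step 2: near independence within one observation.** For a tuple $J=(j_1,\dots,j_t)$, let $P_J$ be the law of $(D^{(j_1)},\dots,D^{(j_t)})$, and let $Q_J$ be the product of its margins. Put $\Delta_J=\sum_d|P_J(d)-Q_J(d)|$. We claim that

$$p^{-t}\sum_{J\in\{1,\dots,p\}^t}n\Delta_J\le p^{-\nu/2+o(1)}.\tag{S15}$$

For $l\ge1$, the indicator of $\{D^{(j)}=l\}$ is a difference of at most two indicators of the form $\mathbf 1\{E^{(j)}>s\}$ with $s\ge v_j$. Hence

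$$\big|\operatorname{Cov}(\mathbf 1\{D^{(i)}=l\},\mathbf 1\{D^{(j)}=l\})\big|\le4\tau_{ij}K/n.$$

By Lemma 6, every event $A$ with $\Pr(A)\le2K/n$ satisfies

$$\frac1p\sum_j\big|\operatorname{Cov}(\mathbf 1_A,\mathbf 1\{D^{(j)}=l\})\big|\le\frac{3K}n\sqrt{\bar\tau}.\tag{S16}$$

Fix $j_1,\dots,j_{r-1}$, and let $A_d=\{(D^{(j_1)},\dots,D^{(j_{r-1})})=d\}$. For $d\ne0$ we have $\Pr(A_d)\le2K/n$. The $\ell_1$ distance between $P_{(j_1,\dots,j_r)}$ and $P_{(j_1,\dots,j_{r-1})}\otimes P_{(j_r)}$ is

$$\sum_{d,l}\big|\operatorname{Cov}(\mathbf 1_{A_d},\mathbf 1\{D^{(j_r)}=l\})\big|.$$

These covariances sum to zero over $d$ and over $l$. The distance is thus at most four times the sum over $d\ne0$ and $l\ne0$. By (S16), its average over $j_r$ is at most $12(m+1)^r(K/n)\sqrt{\bar\tau}$. Adding these bounds for $r=2,\dots,t$ proves (S15).

**Step 3: transfer to rare events.** Let $J$ be $\varepsilon$-separated and of size $t$. For signs $s=(s_j)$, regard

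$$g_s=\exp\Big(\sqrt{2L}\sum_{j\in J}s_j\zeta^{(j)}\Big)$$

as a function on $\{0,\dots,m\}^t$. Since $|\zeta^{(j)}|\le CL/\sqrt{k_{\min}}$ and $L=o(k_{\min})$,

$$\max g_s\le\exp\big(CL\sqrt{L/k_{\min}}\big)=p^{o(1)}.$$

Let $M_s$ be the larger of the means of $g_s$ under $P_J$ and $Q_J$. Jensen's inequality gives $M_s\ge1$. Condition (iii), applied to $J$ and to its singletons, gives $M_s^n\le p^{t+t^2\varepsilon+o(1)}$.

By (ii), at any rounded sample $(d_1,\dots,d_n)$,

$$\mathbf 1_{B_J'}\le p^{-2t+o(1)}\sum_s\prod_{i=1}^ng_s(d_i).$$

Replacing $P_J$ by $Q_J$ one observation at a time yields

$$\sum_{d_1,\dots,d_n}\prod_ig_s(d_i)\,\Big|\prod_iP_J(d_i)-\prod_iQ_J(d_i)\Big|\le n\Delta_J(\max g_s)M_s^{n-1}.$$

Under $Q_J^{\otimes n}$, the event $B_J'$ has probability $\prod_{j\in J}\Pr(B_j')$. Consequently

$$\Big|\Pr(B_J')-\prod_{j\in J}\Pr(B_j')\Big|\le p^{-t+t^2\varepsilon+o(1)}\,n\Delta_J.$$

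By (S15), the sum in (S9) is at most $p^{t^2\varepsilon-\nu/2+o(1)}$. This tends to zero for small $\varepsilon$, and Lemma 7 completes the proof. ∎

## B Proof of Theorem 3

Here $\widehat Z_j=Z_j$. Let $x^\pm$ and $B_j$ be the thresholds and events from the proof of Theorem 1.

**(a)** Let $E,E_1',\dots,E_p'$ be independent standard exponential variables, and put $u=\log(n/k)$. Set $\log X^{(j)}=E$ if $E\le u$, and $\log X^{(j)}=u+E_j'$ otherwise. The margins are standard Pareto. Since $Y^{(j)}=\sqrt{n/k}\,(E_j'-1)\mathbf 1\{E>u\}$, the matrix $(\sigma_{ij})$ is the identity.

Apply the notation of Lemma 4 to the latent sample $\mathcal E=(E_1,\dots,E_n)$. Put

$$M=\min(N,k),\qquad \Theta=(W_k-\sqrt kS^0)\mathbf 1\{N\le k\}.$$

Given $\mathcal E$, the variables $H_j-k$ are independent and distributed as $\Gamma_M-M+\Theta$. For $N>k$ this is Rényi's representation. For $N\le k$, margin $j$ differs from the latent sample only through its $N$ fresh excesses over $u$, which gives the formula.

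We next find the limit of $(M,\Theta)$. The variable $V_n=\sqrt k(u-E_{(k+1)})$ is asymptotically standard normal and is independent of $\eta_1,\dots,\eta_k$. By Donsker's theorem, $k^{-1/4}(W_k-W_{k-\lfloor s\sqrt k\rfloor})$ converges to a Brownian motion in $s\ge0$. By the law of large numbers,

$$\sqrt k\big(E_{(k+1-\lfloor s\sqrt k\rfloor)}-E_{(k+1)}\big)\to s$$

in probability, locally uniformly. Hence $(k-M)/\sqrt k=(V_n)_++o_P(1)$. With (S4), it follows that

$$\Big(\frac{k-M}{\sqrt k},\frac\Theta{k^{1/4}}\Big)\xrightarrow{d}\big(V_+,\sqrt{V_+}\,V'\big).$$

Put $w=\pm x^\pm\sqrt k\sim\pm\sqrt{2\kappa}\,k^{3/4}$. Expanding $I$ to fourth order gives

$$MI\Big(1+\frac{w-\Theta}M\Big)-kI\Big(1+\frac wk\Big)=-\frac{w\Theta}k+\frac{w^2(k-M)}{2k^2}+o_P(1).$$

Indeed, the cubic and quartic terms are $O_P(k^{1/4})$ and change by a relative amount $O_P(k^{-1/2})$, while the remainders are $O_P(k^{-1/4})$.

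Lemma 3 now gives $p\Pr(B_1\mid\mathcal E)\xrightarrow{d}\Lambda(x)\Xi$. By conditional independence and boundedness,

$$\Pr(R-2L+\log L\le x)=\mathbb E\{1-\Pr(B_1\mid\mathcal E)\}^p\to\mathbb Ee^{-\Lambda(x)\Xi}.$$

The variable $\Xi$ has mean one and is not constant, so Jensen's inequality is strict.

**(b)** Let $a,b>0$ solve $I(1+a)=I(1-b)=\kappa$. Then $x^+/\sqrt k\to a$ and $x^-/\sqrt k\to b$. Lemma 3 and independence give the stated limit, with

$$c_\kappa=\sqrt{\kappa/2}\,(1/a+1/b).$$

To see that $c_\kappa>1$, regard $\kappa$ as a function of $s=(a+b)/2$. The defining equations give $2s=\log\{(1+a)/(1-b)\}$. Hence $(a-b)/2=s\coth s-1$ and $2\,ds/d\kappa=1/a+1/b$. Thus

$$\kappa'(s)=ab/s=s-s(\coth s-1/s)^2.$$

The function $\coth s-1/s$ is positive and increasing, so $\kappa''<1$. Multiplying by $2\kappa'>0$ and integrating from zero gives $(\kappa')^2<2\kappa$. Therefore $c_\kappa=\sqrt{2\kappa}/\kappa'>1$. ∎

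## C Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Use the thresholds of Theorem 1, with $x$ chosen so that $\Lambda(x)=-\log(1-\alpha)$. By (S1), (S3) and the union bound,

$$\Pr(R\ge r_\alpha)\le(1+o(1))\sum_j\pi_j+o(1)\to-\log(1-\alpha).$$

None of these steps uses a dependence assumption. ∎

*Proof of Theorem 4.* (a) Choose $j$ with $|\delta_j|\ge d:=\sqrt{\lambda L/k_j}$, and note that $d\to0$. By (S1),

$$\widehat\gamma_j/\gamma_j=1+O_P(k_j^{-1/2})=1+o_P(d).$$

If $\delta_j\ge d$, then $\widehat\gamma_j/\gamma_j^0\ge1+d+o_P(d)$. If $\delta_j\le-d$, then $\widehat\gamma_j/\gamma_j^0\le1-d+o_P(d)$. Since $I$ is monotone on each side of $1$, we obtain $R\ge(\lambda+o_P(1))L$, whereas $r_\alpha\sim2L$.

(b) We use the standard second moment argument. Under the null distribution, take independent standard Pareto margins. Under alternative $j$, change only $U_j$, and only above $t_0=n/(2k)$, to $U_j(t)=t_0(t/t_0)^{1+\delta}$. All the $b_j$ vanish.

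Under the null distribution, the likelihood ratios $\ell_1,\dots,\ell_p$ are independent with mean one. The chi-square divergence of the exponential law with mean $1+\delta$ from the standard exponential law is $\delta^2/(1-\delta^2)$. Therefore

$$\mathbb E\ell_j^2=\Big(1+\frac{2k}n\frac{\delta^2}{1-\delta^2}\Big)^n\le e^{8k\delta^2/3}\le p^{2/3}.$$

The average power minus the size is at most $\mathbb E|p^{-1}\sum_j\ell_j-1|\le p^{-1/6}$. ∎

## D Proofs for Section 3

*Proof of Proposition 2.* Put $w_j=\sqrt{k_{\min}/k_j}\le1$. By (S1), it suffices to show that

$$p^{-1}\sum_jw_jZ_j=o_P(L^{-1/2}).\tag{S17}$$

Passing to subsequences as in Section A, we may assume the conditions of Lemma 1 or those of Lemma 2.

In the first case, use the $\zeta_i^{(j)}$ of Section A.2. Lemma 4(b) and (S7) give

$$\mathbb E\Big|Z_j-\sum_i\zeta_i^{(j)}\Big|=O(k_j^{-1/4}+b_j)=o(L^{-1/2}).$$

The centered variable $p^{-1}\sum_jw_j\sum_i\zeta_i^{(j)}$ has variance at most $\bar\sigma=o(1/L)$. This proves (S17).

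In the second case, $|\widetilde Z_j|\le C\sqrt KL=p^{o(1)}$. By (S14) and the Cauchy–Schwarz inequality,

$$\mathbb E|\widetilde Z_j-Z_j|\le K^{-3/2}+p^{-1+o(1)}=o(L^{-1/2}).$$

Since $\mathbb EZ_j=0$, also $\mathbb E\widetilde Z_j=o(L^{-1/2})$. The $\ell_1$ distance between $P_{(i,j)}^{\otimes n}$ and $Q_{(i,j)}^{\otimes n}$ is at most $n\Delta_{(i,j)}$, so

$$|\operatorname{Cov}(\widetilde Z_i,\widetilde Z_j)|\le p^{o(1)}n\Delta_{(i,j)}.$$

By (S15), the variance of $p^{-1}\sum_jw_j\widetilde Z_j$ is at most $p^{-\nu/2+o(1)}=o(1/L)$. This again proves (S17). ∎

*Proof of Theorem 5.* By (S1) and Lemma 3, $\max_j\widehat\gamma_j/\gamma=O_P(1)$. Proposition 2 and (D) give

$$\max_j\Big|\sqrt{k_j}\Big(\frac{\widehat\gamma_j}{\overline\gamma}-1\Big)-\widehat Z_j\Big|\le\sqrt{k_{\max}}\,\Big|\frac\gamma{\overline\gamma}-1\Big|\max_j\frac{\widehat\gamma_j}\gamma=o_P(L^{-1/2}).$$

Thus the variables $\sqrt{k_j}(\widehat\gamma_j/\overline\gamma-1)$ satisfy (S1), and hence (S2). The deductions of Theorems 1 and 2 from (S2) apply unchanged. ∎

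## References

Bapst, V. and Coja-Oghlan, A. (2016). Harnessing the Bethe free energy. *Random Structures & Algorithms* 49, 694–741.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society B* 76, 349–372.

Chen, L. and Zhou, C. (2024). High-dimensional inference for extreme value indices. arXiv:2407.20491, version of February 2026.

Cheng, S. and de Haan, L. (2001). Penultimate approximation for Hill's estimator. *Scandinavian Journal of Statistics* 28, 569–575.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

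Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles* 736, 5–23.

Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli* 30, 1287–1312.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *Journal of the American Statistical Association* 102, 1282–1288.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21, 364–379.

Gösgens, M., van Parys, B. P. G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

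Kinsvater, P., Fried, R. and Lilienthal, J. (2016). Regional extreme value index estimation and a test of tail homogeneity. *Environmetrics* 27, 103–115.

Lu, J.-C. and Peng, L. (2002). Likelihood based confidence intervals for the tail index. *Extremes* 5, 337–352.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae* 4, 191–231.

Shao, Q.-M. and Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Annals of Probability* 42, 623–648.
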